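# Observation Complexity of Continuous-time Linear Systems: Online Control from $p+1$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback loop runs continuously, while the learner that tunes it reads the state only finitely often. We ask how many readings are needed for online linear quadratic control of an unknown system with $d$ states and $p$ inputs. We show that $p+1$ observations give regret $T^{1/2+o(1)}$, for every state dimension. In particular, two observations suffice for single-input systems. The algorithm switches the feedback gain so that the plant itself evaluates the rows of its optimal gain. We also prove that, when $p<d$, there are arbitrarily small balls of systems on which $p$ observations force regret $T^{1/2+c}$ for some $c>0$. Thus $p+1$ is the exact worst-case number for $p<d$. Finally, $d+p$ observations give the optimal regret $\mathcal O(\sqrt T)$ with no extra factor.

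## 1 Introduction

Online control of an unknown linear system usually proceeds by recording a trajectory, estimating the dynamics and solving a Riccati equation. In discrete time, each step supplies one sample. In continuous time, the running time and the number of samples are separate resources.

Zhou, Li and Zhang [1] study this distinction. Their controller applies $U_t=KX_t+u_k$. The feedback term acts continuously and is not counted as data, and the learner is charged for the states it records. They report regret $\mathcal O(\sqrt T)$ with $\mathcal O(T)$ observations. Their estimator uses order $\sqrt T$ samples, and the norm of the state is monitored afterwards. Their lower bound shows that additional samples cannot compensate for a short running time. It leaves the opposite direction open:

> *How few observations of the state are enough for square-root regret?*

There are two natural guesses. An observation has $d$ coordinates and the dynamics have $d(d+p)$ entries, which suggests $d+p$. The optimal gain has only $pd$ entries, which suggests $p$, if the gain could somehow be measured directly. We show that it can be, and that doing so takes one more observation.

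Our contributions are as follows.

1. On any compact set of controllable systems with a known stabilizer, $p+1$ observations give regret $T^{1/2+o(1)}$ with high probability, using bounded gains (Theorem 1). The bound holds in expectation under a stability condition that every sufficiently small ball satisfies.
2. With $n$ observations the regret is $\Omega(\max\{T^{1/2},T^{p/(n+p)}\})$. For every $p<d$, there is a system near which $p$ observations force regret $T^{1/2+c}$ (Theorem 2).
3. With $d+p$ observations, a simple variant of the algorithm in [1] has regret $\mathcal O(\sqrt T)$ (Theorem 3).

## 2 Related Works

**Regret Analysis of Online Control.** In discrete time, square-root regret is attainable up to logarithms [2] and cannot be improved [3]. Our $\Omega(\sqrt T)$ bound uses the perturbation from [3]. Continuous-time guarantees appear in [1, 4, 5], with an amount of data that grows with $T$. Han, Kostina and Hassibi [6] count transmitted bits in discrete time. Like their converse, ours begins by turning regret into an estimation error over a cube of gains. To our knowledge, the number of observations needed for square-root regret has not been determined before.

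**Short Experiments.** For noiseless discrete-time systems, van Waarde [7] identifies the dynamics from the minimum of $d+p$ transitions. Theorem 3 is a noise-tolerant version of that design. Van Waarde, Eising, Trentelman and Camlibel [8] show that, apart from a degenerate case, discrete-time data determine the optimal gain only if they determine the system. In our setting, switching the gain between observations lets us learn the gain from fewer observations than the system requires at the same accuracy.

**Computing with the Plant.** Luo and Miller [9] and Miller [10] use a plant to evaluate a polynomial approximation of its own optimal control. We owe this idea to them. Their controllers have memory and sample in every period. Polynomial approximation is also central to ensemble control [11]; see [12] for recent feedback results on one-parameter families. We need a quantitative construction in which all entries of $(A,B)$ vary and the plant's state is the only memory. It uses well-conditioned Richardson extrapolation, a device also used in Hamiltonian simulation [13].

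## 3 Problem Setups and Notations

### 3.1 Continuous-time LQR

The state $X_t\in\mathbb R^d$ and the action $U_t\in\mathbb R^p$ satisfy
$$dX_t=(AX_t+BU_t)\,dt+dW_t,\qquad X_0=0,$$
where $W$ is a standard Brownian motion and $\theta=(A,B)$ is unknown. For known $Q,R\succ0$, put
$$\mathcal J_T=\int_0^T(X_t^\top QX_t+U_t^\top RU_t)\,dt,\qquad J_T=\mathbb E\mathcal J_T .$$
Let $S=BR^{-1}B^\top$. For a controllable pair, the Riccati equation
$$A^\top P+PA-PSP+Q=0\tag{1}$$
has a unique positive definite solution $P_*$, which is real analytic in $\theta$. The optimal gain $K_*=-R^{-1}B^\top P_*$ makes $F_*=A+BK_*$ stable. The regret is $R_T=J_T-J_T^*$, where $J_T^*$ is the expected cost of $U_t=K_*X_t$.

### 3.2 Policies with Finitely Many Observations

**Definition 1.** An *$n$-observation policy* reads the state at times $0<t_1<\dots<t_n$. Set $t_0=0$ and $t_{n+1}=\infty$. At time $t_i$, using its readings and a random seed, the policy chooses the next observation time, if one remains, and functions $K_t,v_t$ on $[t_i,t_{i+1})$. It then applies
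$$U_t=K_tX_t+v_t .$$
Here $\|K_t\|\le G$ for a fixed constant $G$, and $v$ is locally square integrable.

As in [1], the memoryless feedback loop is not counted as an observation. Let $R_T^{(n)}(\Theta)$ be the infimum, over these policies, of the worst regret on a set $\Theta$.

**Assumption 1.** The system lies in a known compact set $\Theta$ of controllable pairs. A known gain $K_0$ stabilizes all of them. Also $G\ge1+\|K_0\|$ and $G\ge\max_\Theta\|K_*\|$.

**Assumption 2 (for bounds in expectation).** The gain $K_*(\theta')$ stabilizes $\theta$ for all $\theta,\theta'\in\Theta$.

Every sufficiently small ball around a controllable pair satisfies both assumptions, for suitable $K_0$ and $G$.

**Other Notations.** Constants $c,C>0$ may depend on $\Theta,K_0,Q,R,G,n$ and the dimensions, but not on $T$. All bounds are for sufficiently large $T$. We write $\theta+sI=(A+sI,B)$. For a polynomial map $g$, $\|g\|_1$ is the sum of the absolute values of its coefficients. Finally,
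$$F=A+BK_0,\quad \mu=(B,FB,\dots,F^dB),\quad \mathcal C=[B,FB,\dots,F^{d-1}B],\quad N=(\mathcal C\mathcal C^\top)^{-1}.$$

## 4 The Proposed Method

### 4.1 Evaluating Polynomials with One Observation

An *experiment* consists of a *schedule* $L_t$ with $\|L_t\|\le1$ and an input $v_t$, both piecewise constant on $[0,\ell]$ with $\ell\le1$. It applies $U_t=(K_0+L_t)X_t+v_t$. Its *output* is the noiseless terminal state
$$\int_0^\ell\Phi_\theta(\ell,t)Bv_t\,dt,$$
where $\Phi_\theta$ is the transition matrix of $F+BL_t$.

Fix a large integer $m$. A function $y:\Theta\to\mathbb R^d$ is *realizable at price $\Gamma$* if some experiment with $\|v\|_\infty\le\Gamma$ has output within $\Gamma/m!$ of $y$ throughout $\Theta$.

Outputs add when the experiments share a schedule. The first lemma shows that they can also be added when the schedules differ.

**Lemma 1 (Superposition).** *There is a constant $C$ with the following property. Let $y_i$ be the outputs of finitely many experiments, each with $\|v\|_\infty\le1$ and duration at most $e^{-C\log^2m}$. Then $\sum_i a_iy_i$ is realizable at price $e^{C\log^2m}\sum_i|a_i|$.*

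The difficulty is that a later experiment distorts whatever an earlier one left in the state. Repeating a schedule gives access to positive powers of its transition matrix. Extrapolating to the power zero then removes the distortion.

**Lemma 2 (Polynomial evaluation).** *Let $g(\mu)\in\mathbb R^{dp}$ be a polynomial of degree at most $k$, where $1\le k\le m$. Then $\mathcal Cg(\mu)$ is realizable at price $\|g\|_1e^{Ck\log^2m}$.*

### 4.2 Algorithm Design

A direct polynomial approximation of $K_*$ to accuracy $T^{-1/4}$ has degree of order $\log T$, which is too expensive in Lemma 2. We use one preliminary observation to reduce the degree to order $\sqrt{\log T}$.

Call a continuous map $z:\Theta\to\mathbb R^q$ *regular* if it solves a system of $q$ polynomial equations $\mathcal F(\mu,z)=0$ whose Jacobian $\mathsf J=\partial_z\mathcal F(\mu,z)$ is invertible throughout $\Theta$.

**Lemma 3 (Two scalars).** *The map $z=(N,P_*)$ is regular. There is $\zeta:\Theta\to\mathbb R^2$ such that $(z,\zeta)$ is regular, and both $z$ and its inverse Jacobian $\mathsf J^{-1}$ are polynomials in $(\mu,\zeta)$ on $\Theta$.*

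**Lemma 4 (Refinement).** *For each regular $z$ there is $C_0$ with the following property. Let $z^0(\mu),V(\mu)$ be polynomials with degrees and coefficient norms at most $a$. For every $k\ge1$ there is a polynomial $z^{(k)}(\mu)$, of degree at most $C_ak$ and coefficient norm at most $C_a^k$, such that at every $\theta\in\Theta$,*
$$\|z^0-z\|+\|V-\mathsf J^{-1}\|\le r\le1/C_0\quad\Longrightarrow\quad\|z^{(k)}-z\|\le(C_0r)^k .$$
*The constant $C_0$ does not depend on $a$.*

Set $M=T^{1/4}$, $m=\lceil\log T\rceil$ and $k=\lceil\sqrt{\log T}\rceil$. To *measure $g$* means to do three things:

- apply $U_t=K_0X_t$ for a time $t=C\log T$, chosen so that $\|e^{tF}\|\le T^{-2}$ on $\Theta$;
- run the experiment of Lemma 2 for $g$, with its input multiplied by $M$;
- observe the state and divide it by $M$.

**Algorithm 1 (Online control from $p+1$ observations, $d\ge2$).**

1. By the Weierstrass theorem, fix polynomials in $\mu$ that approximate $(z,\zeta)$ and its inverse Jacobian with total error at most $1/(eC_0)$ on $\Theta$. Refine them to order $k$ by Lemma 4, obtaining approximations $\tilde N,\tilde\zeta$ of $N,\zeta$.
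2. Measure $g_0=\mathcal C^\top\tilde N(\tilde\zeta_1,\tilde\zeta_2,0,\dots,0)^\top$. Round the first two coordinates to the nearest point $\hat\zeta$ of a finite $e^{-k}$-net of $\zeta(\Theta)$.
3. Substitute $\hat\zeta$ for $\zeta$ in the polynomials of Lemma 3. Refine the result to order $k$, obtaining $N^{(k)},P^{(k)}$.
4. For $i=1,\dots,p$, measure $g_i=-\mathcal C^\top N^{(k)}P^{(k)}BR^{-1}e_i$.
5. Form the matrix whose rows are these $p$ measurements, and let $\hat K$ be a nearest point of $K_*(\Theta)$. Apply $U_t=\hat KX_t$ until time $T$.

**Theorem 1 (Upper bound).** *Under Assumption 1 there is a $(p+1)$-observation policy with the following property. For every $\theta\in\Theta$ there is an event $\mathcal G$ of probability at least $1-1/T$ such that*
$$\mathbb E[\mathcal J_T\mid\mathcal G]-J_T^*\le\sqrt T\exp\!\big(C\sqrt{\log T}\,(\log\log T)^2\big).$$
*If Assumption 2 also holds, the same bound holds for $R_T$.*

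For $d=1$ this follows from Theorem 3 below. The lemmas and the case $d\ge2$ are proved in Appendix A.

### 4.3 Lower Bound

**Theorem 2 (Lower bound).** *Let $\Theta$ satisfy Assumption 1 and have nonempty interior.*

*(a) For every $n$, $\;R_T^{(n)}(\Theta)\ge c\max\{T^{1/2},T^{p/(n+p)}\}$.*

*(b) For every $p<d$ and all $Q,R\succ0$, there is a controllable pair $\theta_0$ such that $R_T^{(p)}(\Theta)\ge T^{1/2+c}$ whenever $\Theta$ contains a neighborhood of $\theta_0$.*

**Corollary.** *For $p<d$, the least $n$ such that $R_T^{(n)}(\Theta)\le T^{1/2+o(1)}$ for every $\Theta$ satisfying Assumptions 1 and 2 is $p+1$.*

**Proof Sketch of Theorem 2.** At regret $T^{1/2+o(1)}$, an observation carries at most about $\frac d4\log T$ nats, and the gain requires about $\frac{pd}4\log T$. With $p$ observations nothing can be wasted, so the first observation must be nearly a function of $K_*$.

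Its mean along $A+sI$ is a Laplace transform in $s$, hence single-valued and bounded on a half-plane. The Riccati solution is not single-valued there. Along a suitable loop it turns into the negative definite solution of (1). The mean must therefore also be nearly a function of the corresponding gain $K_-$. For $p<d$ the two gains vary independently, so the mean varies too little to carry the required information. Appendix B gives the proof.

**Remark (Control without accurate identification).** Appendix B.2 also treats estimates of $(A,B)$ from $n$ observations taken before time $T/2$. If the regret is $T^{1/2+o(1)}$, their worst-case mean squared error is at least $T^{-n/(2(d+p))-o(1)}$. Algorithm 1 estimates $K_*$ with mean squared error $\mathcal O(T^{-1/2})$. The same accuracy for $(A,B)$ would require $d+p$ observations.

## 5 An $\mathcal O(\sqrt T)$ Regret Algorithm with $d+p$ Observations

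With enough observations to identify the system, the factor $T^{o(1)}$ disappears. We combine the exact discretization of [1] with the input selection of [7] and an input of large amplitude.

**Algorithm 2.** Let $h=1/(15\max_\Theta\|F\|)$, $M=T^{1/4}$ and $\Xi(\theta)=[e^{hF},\ \int_0^he^{tF}B\,dt]$. Write $x_i=X_{ih}/M$.

1. For $i=0,\dots,d+p-1$, choose $u_i\in\{0,e_1,\dots,e_p\}$ to maximize the Gram determinant of $\phi_0,\dots,\phi_i$, where $\phi_j=(x_j,u_j)$. Apply $U_t=K_0X_t+Mu_i$ for time $h$ and observe $x_{i+1}$.
2. Choose $\hat\theta\in\Theta$ to minimize $\sum_i\|x_{i+1}-\Xi(\hat\theta)\phi_i\|^2$. Apply $U_t=K_*(\hat\theta)X_t$ until time $T$.

**Theorem 3.** *Algorithm 2 uses $d+p$ observations and satisfies both conclusions of Theorem 1, under the same assumptions, with the bound $C\sqrt T$.*

The proof is in Appendix A.5.

## 6 Conclusions, Limitations and Future Directions

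The number of observations needed for the optimal regret exponent is governed by the number of inputs. For $p<d$ it is exactly $p+1$ in the worst case.

The result concerns the number of observations, and we do not propose Algorithm 1 for practical use. It needs large inputs and fast, exact switching, and its constants grow rapidly with the dimension. Neither of our algorithms monitors the state after committing, so our bounds in expectation require Assumption 2. We do not know whether $p+1$ observations give $\mathcal O(\sqrt T)$ with no extra factor. For $p\ge d$, we have shown only that the answer is $p$ or $p+1$.

## Appendix A: Analysis of the Algorithms

Fix $\beta\ge1$ with $\|F\|+\|B\|\le\beta$ on $\Theta$. The Lagrange weights for extrapolating from the nodes $1^2,\dots,m^2$ to $0$ are
$$\omega_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(m!)^2}{(m-j)!\,(m+j)!},\qquad|\omega_j|\le2 .$$
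They are exact on polynomials of degree less than $m$. Expanding the exponential therefore gives
$$\Big\|\sum_{j=1}^m\omega_je^{j^2\Lambda}-I\Big\|\le\frac{4m}{m!}\qquad\text{whenever }m^2\|\Lambda\|\le1.\tag{2}$$

### A.1 Proof of Lemma 1

**Reducing the number of terms.** For duration at most $1/\beta$, the Peano–Baker series writes $y_i$ as a sum of homogeneous polynomials in $\theta$. The term of degree $j$ has norm at most $1/j!$ on $\Theta$, so truncation at degree $m$ has error at most $1/m!$.

The truncations lie in a space of dimension at most $d(m+1)^{d(d+p)}$. By Carathéodory's theorem, their linear combination can be rewritten using at most $m^C$ of them, without increasing $\sum|a_i|$. This changes $\sum a_iy_i$ by at most $2\sum|a_i|/m!$. We may thus assume that there are at most $m^C$ terms.

**Moving an output to the other end.** Let $w$ be a schedule of duration $\ell$ with transition matrix $Z=Z(\theta)$. Say that $w$ *deposits $y$ at its end* if some input on $w$ realizes $y$. Say that it *deposits $y$ at its start* if some input realizes $Zy$.

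Suppose $m^2\ell\le1/(4\beta)$ and $w$ deposits $y$ at one end at price $\Gamma$. We claim that $w^{m^2}$, the $m^2$-fold repetition of $w$, can deposit $y$ at either end at price $Cm\Gamma$.

All transition matrices involved, and their inverses, have norm at most $2$. Hence $\|y\|\le C\Gamma$. Also $\|\log Z\|\le-\log(2-e^{\beta\ell})\le2\beta\ell$, so (2) applies to $\Lambda=\pm\log Z$. Placing the input in the copy of $w$ that is followed by $i$ further copies multiplies its output by $Z^i$, for $0\le i<m^2$.

- If $w$ realizes $y$, then $i=0$ gives $y$, and $\sum_j\omega_jZ^{m^2-j^2}y$ approximates $Z^{m^2}y$.
- If $w$ realizes $Zy$, then $i=m^2-1$ gives $Z^{m^2}y$, and $\sum_j\omega_jZ^{j^2-1}(Zy)$ approximates $y$.

In each case the input is bounded by $2\Gamma$ and the error by $Cm\Gamma/m!$. This proves the claim.

**Merging.** Apply the claim to each experiment, with its input scaled by $a_i$. The resulting schedule can deposit $a_iy_i$ at either end.

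Now suppose $w_1,w_2$ can deposit $y',y''$ at either end, at prices $\Gamma_1,\Gamma_2$. Let $w$ be $w_1$ followed by $w_2$. It deposits $y'$ at its start at price $2\Gamma_1$, and $y''$ at its end at price $\Gamma_2$. By the claim and linearity in the input, $w^{m^2}$ can deposit $y'+y''$ at either end at price $Cm(\Gamma_1+\Gamma_2)$.

Merge the terms along a binary tree of depth $\mathcal O(\log m)$. Each level multiplies the largest duration by at most $2m^2$ and the total price by at most $Cm$. Both grow by $e^{\mathcal O(\log^2m)}$ overall. If the constant in the lemma is large enough, every duration stays below $1/(4\beta)$. ∎

### A.2 Proof of Lemma 2

A monomial of degree $l\le k$ in $g$ contributes to $\mathcal Cg$ a multiple of
$$F^{j_0}Be_{b_0}\prod_{i=1}^l(e_{a_i}^\top F^{j_i}Be_{b_i})=F^{j_0}(BL_1)F^{j_1}\cdots(BL_l)F^{j_l}Be_{b_l},$$
where $L_i=e_{b_{i-1}}e_{a_i}^\top$ and $j_i\le d$. Substitute $BL_i=(F+BL_i)-F$. Then $\mathcal Cg$ becomes a combination, of total absolute weight at most $2^k\|g\|_1$, of words $F_1\cdots F_qBe_b$. Here $q\le(d+1)(k+1)$, and each $F_i$ has the form $F+BL$ with $\|L\|\le1$.

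For $h\le1/(\beta m^2)$, let $E(F')=\sum_j\omega_j\int_0^1e^{j^2uhF'}du$. By (2), $\|E(F')-I\|\le4m/m!$ whenever $\|F'\|\le\beta$. Moreover,
$$F'E(F')=\sum_j\frac{\omega_j}{j^2h}\big(e^{j^2hF'}-I\big),\qquad E(F)Be_b=\sum_j\frac{\omega_j}{j^2h}\int_0^{j^2h}e^{tF}Be_b\,dt .$$
Replace each $F_i$ by $F_iE(F_i)$, and replace $Be_b$ by $E(F)Be_b$. The word changes by at most $C^{q+1}m/m!$. It becomes a combination, of total weight at most $(7/h)^{q+1}$, of terms
$$e^{\tau_1F_1}\cdots e^{\tau_qF_q}\int_0^{\tau_0}e^{tF}Be_b\,dt,\qquad0\le\tau_i\le m^2h .$$
Each term is the output of an experiment with $\|v\|_\infty\le1$ and duration at most $(q+1)m^2h$. Take $h=e^{-C\log^2m}$ with $C$ large, and apply Lemma 1 to the whole combination. ∎

### A.3 Proof of Lemma 3

The identity $A=[FB,\dots,F^dB]\,\mathcal C^\top N-BK_0$ expresses $A$ as a polynomial in $(\mu,N)$. Thus $\mathcal C\mathcal C^\top N=I$ and (1) form a polynomial system for $z$, with $P$ symmetric. Its Jacobian is block triangular. The diagonal blocks are multiplication by $\mathcal C\mathcal C^\top$ and the Lyapunov operator of the stable matrix $F_*$. Both are invertible, so $z$ is regular.

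We next use a primitive element and the inverse of one denominator, as in the standard presentation of an étale map. Let $\zeta_1=\operatorname{tr}F_*$. Let $\mathcal R$ be the ring of functions on $\Theta$ that are ratios of polynomials in $(\mu,\zeta_1)$ with nowhere vanishing denominator. A matrix over $\mathcal R$ that is invertible throughout $\Theta$ has its inverse over $\mathcal R$. In particular, $\mathcal R$ contains the entries of $N,A,B$.

By (1),
$$H\begin{pmatrix}I\\P_*\end{pmatrix}=\begin{pmatrix}I\\P_*\end{pmatrix}F_*,\qquad H=\begin{pmatrix}A&-S\\-Q&-A^\top\end{pmatrix}.$$
The eigenvalues of the Hamiltonian matrix $H$ are those of $F_*$ and their negatives. Let $H^{[d]}$ be the induced derivation of $\bigwedge^d\mathbb R^{2d}$. Its eigenvalues are the sums of $d$ of the $2d$ eigenvalues of $H$. The sum of the stable ones has strictly the smallest real part, so $\zeta_1$ is a simple eigenvalue.

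The corresponding eigenvector $\pi$ consists of the $d\times d$ minors of $\binom I{P_*}$. Its first coordinate is $1$, and the entries of $P_*$ occur among its coordinates up to sign. It is the unique solution of the linear system
$$(H^{[d]}-\zeta_1I)\pi=0,\qquad\pi_1=1.$$
The normal equations of this system show that $P_*$ has entries in $\mathcal R$. So do $\mathsf J$ and $\mathsf J^{-1}$.

Let $b(\mu,\zeta_1)$ be a nowhere vanishing common denominator for $z$ and $\mathsf J^{-1}$, and put $\zeta_2=1/b$. Then $z$ and $\mathsf J^{-1}$ are polynomials in $(\mu,\zeta)$. Appending the equations $\zeta_1=\operatorname{tr}(A-SP)$ and $b\zeta_2=1$ keeps the Jacobian block triangular and invertible. ∎

### A.4 Proof of Lemma 4

Write
$$x-V\mathcal F(\mu,z^0+x)=\eta+Ex+\mathcal N(x),$$
where $\mathcal N$ collects the terms of degree at least two in $x$. All coefficients are polynomials in $\mu$, with degree and norm at most some $a'$ depending on $a$ and $\mathcal F$. The equation
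$$x=t(\eta+Ex)+\mathcal N(x)\tag{3}$$
has a unique formal solution $\sum_{j\ge1}x_j(\mu)t^j$. Induction gives $\deg x_j\le a'(2j-1)$.

The norms $\|x_j\|_1$ are majorized by the coefficients of the solution of a scalar equation $x=Ct(1+x)+C(x^2+\dots+x^{\deg\mathcal F})$. That solution is analytic at $0$, so $\|x_j\|_1\le C_a^j$. Put $z^{(k)}=z^0+\sum_{j\le k}x_j$.

Now fix $\theta$ at which the hypothesis holds with $r\le1$. There $\|\eta\|,\|E\|\le C'r$, and the coefficients of $\mathcal N$ are at most $C'$, where $C'\ge1$ does not depend on $a$. Choose $\rho\le1$, also independent of $a$, so that $\mathcal N$ is $\frac14$-Lipschitz on the complex ball of radius $\rho$. Set $C_0=8C'/\rho$.

For complex $|t|\le2/(C_0r)$, the right side of (3) is a contraction of this ball. Its fixed point is holomorphic in $t$, so Cauchy's estimate gives $\|x_j\|\le(C_0r/2)^j$ at $\theta$. When $r\le1/C_0$, the fixed point at $t=1$ is $z-z^0$. Summing the tail of the series proves the lemma. ∎

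### A.5 Proofs of Theorems 1 and 3

Write $\|u\|_R^2=u^\top Ru$. Itô's formula and (1) give, for a policy of finite expected cost,
$$J_t=t\operatorname{tr}P_*+\mathbb E\int_0^t\|U_s-K_*X_s\|_R^2\,ds-\mathbb EX_t^\top P_*X_t .\tag{4}$$
From an initial state $x$, the term $x^\top P_*x$ is added. In particular, $T\operatorname{tr}P_*-C\le J_T^*\le T\operatorname{tr}P_*$.

**Lemma 5.** *Suppose a policy commits to a gain $\hat K\in K_*(\Theta)$ at a deterministic time $t_*$, and*
$$\mathbb E\|\hat K-K_*\|^8\le CT^{-2},\qquad J_{t_*}+\mathbb E\|X_{t_*}\|^2\le b .$$
*Then both conclusions of Theorem 1 hold with the bound $C(b+\sqrt T)$.*

*Proof.* Let $\mathcal G=\{\|\hat K-K_*\|\le\epsilon_0\}$ for a small constant $\epsilon_0$. Markov's inequality gives $\mathbb P(\mathcal G)\ge1-1/T$. Under Assumption 2, take $\mathcal G$ to be the whole space instead.

On $\mathcal G$, the matrix $A+B\hat K$ lies in a fixed compact set of stable matrices. By (4), the expected remaining cost, given the past at time $t_*$, is then at most
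$$T\operatorname{tr}P_*+C\|X_{t_*}\|^2+CT\|\hat K-K_*\|^2 .$$
Hence $\mathbb E[\mathcal J_T1_{\mathcal G}]\le T\operatorname{tr}P_*+C(b+\sqrt T)$. Divide by $\mathbb P(\mathcal G)$ and subtract $J_T^*$. ∎

**Proof of Theorem 1 for $d\ge2$.** The map $\theta\mapsto\mu$ is injective by A.3, so the Weierstrass approximation in Step 1 exists. Whatever the value of $\hat\zeta$, each $g_i$ has degree at most $Ck$ and coefficient norm at most $C^k$. Lemma 2 realizes $\mathcal Cg_i$ at price
$$\Gamma=e^{Ck\log^2m}=T^{o(1)},$$
with error $\Gamma/m!\le1/T$.

Because of the rest periods, the $i$th measurement equals $\mathcal Cg_i+\xi_i/M$, where $\mathbb E\|\xi_i\|^{10}\le C$. Here $\xi_i$ collects the fresh noise, the decayed previous state and the realization error.

By Lemma 4, $\mathcal Cg_0=(\zeta_1,\zeta_2,0,\dots,0)^\top+\mathcal O(e^{-k})$. Except with probability $CT^{-2}$, we have $\|\xi_0\|\le T^{1/5}$, and hence $\|\hat\zeta-\zeta\|\le Ce^{-k}$. In that case Step 3 starts with error $Ce^{-k}$ at the true $\theta$. A second use of Lemma 4 gives
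$$\|\mathcal Cg_i-K_*^\top e_i\|\le C(Ce^{-k})^k\le T^{-1/2}\qquad(1\le i\le p).$$
Since $K_*(\Theta)$ is bounded, $\mathbb E\|\hat K-K_*\|^8\le CT^{-2}$.

Exploration lasts $\mathcal O(\log T)$, and during it the second moments of $X_t$ and $U_t$ are at most $CM^2\Gamma^2$. Apply Lemma 5 with $b=C\sqrt T\,\Gamma^2\log T$. ∎

**Proof of Theorem 3.** We have $x_{i+1}=\Xi(\theta)\phi_i+w_i/M$, where the $w_i$ are centered Gaussian vectors with bounded covariance. We claim that, for some $c>0$,
$$\max_i\|w_i\|\le cM\quad\Longrightarrow\quad|\det[\phi_0,\dots,\phi_{d+p-1}]|\ge c .$$

Otherwise, compactness gives a noiseless trajectory of some $\theta\in\Theta$ that follows the maximizing rule and has dependent $\phi_i$. Let $i<d+p$ be the first index with $\phi_i\in\mathcal Z=\operatorname{span}(\phi_0,\dots,\phi_{i-1})$. By maximality, every candidate $(x_i,u)$ lies in $\mathcal Z$. Hence $\mathcal Z=\mathcal X\times\mathbb R^p$ for a subspace $\mathcal X$ containing $x_0,\dots,x_i$, and $\Xi\mathcal Z\subseteq\mathcal X$.

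Thus $\mathcal X$ is invariant under $e^{hF}$, and so under $F=h^{-1}\log e^{hF}$. It also contains the range of $B$, because $\int_0^he^{tF}dt$ is invertible and preserves $\mathcal X$. Controllability gives $\dim\mathcal Z=d+p>i$, a contradiction.

The logarithm series shows that $\theta$ is a Lipschitz function of $\Xi(\theta)$. The claim therefore gives $\|\hat\theta-\theta\|\le C\max_i\|w_i\|/M$. When $\max_i\|w_i\|>cM$, the same bound holds because $\Theta$ is bounded. Since $K_*$ is Lipschitz on $\Theta$, Lemma 5 applies with $b=CM^2$. ∎

## Appendix B: Lower Bounds with Finitely Many Observations

### B.1 From Regret to Information

Let
$$\mathcal E(\theta)=\mathbb E_\theta\int_0^{T/2}\|U_t-K_*X_t\|^2dt .$$
Replace each $t_i$ by $\min\{t_i,T/2\}$. Put $h_i=\min\{1,t_i-t_{i-1}\}$ and $Y_i=(X_{t_i}-X_{t_{i-1}})/\sqrt{h_i}$. If $h_i=0$, let $Y_i$ be an independent standard Gaussian vector. Given the seed, $Y=(Y_1,\dots,Y_n)$ determines all observations up to time $T/2$.

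**Lemma 6.** *If the regret is at most $b$ on $\Theta$, where $\log T\le b\le T$, then $\mathcal E\le Cb$ on $\Theta$. Moreover, the following hold for any policy whose seed is fixed.*

*(i) Some estimator $\hat K(Y)$ satisfies $\mathbb E_\theta\|\hat K-K_*\|^2\le C\mathcal E(\theta)/T$ for every $\theta\in\Theta$.*

*(ii) $\mathbb E_\theta\|Y_i\|^2\le C(\mathcal E(\theta)+\log T)$. Given $\theta,Y_1,\dots,Y_{i-1}$, the vector $Y_i$ is Gaussian with covariance at least $cI$.*

*Proof.* Let $g(t)=\mathbb EX_t^\top P_*X_t$, so that $g\le C_1J_t'$ almost everywhere. Let $u(t)=1+J_T-J_t$. If $g>u$ throughout $[T-2C_1\log T,T]$, then $-u'\ge u/C_1$ there. Then $u\ge T^2$ at the left endpoint, contradicting $J_T\le CT$. So $J_t+g(t)\le J_T+1$ for some $t$ in this interval, and (4) gives $\mathcal E\le Cb$.

(i) Let $\mathcal T$ be the set of $t\in[1,T/2]$ with no observation in $(t-1,t]$. Its length is at least $T/4$. The event $t\in\mathcal T$ is determined at time $t-1$, and on this event so are $K_t$ and $v_t$. Since gains are bounded, the conditional covariance of $X_t$ is then at least $cI$. Therefore
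$$\mathcal E\ge c\,\mathbb E\int_{\mathcal T}\|K_t-K_*\|^2dt .$$
Take $\hat K$ to be the average of $K_t$ over $\mathcal T$.

(ii) Write $dX=F_*X\,dt+B(U-K_*X)\,dt+dW$. Cauchy–Schwarz and the Gaussian maximal bound for a stable Ornstein–Uhlenbeck process give
$$\mathbb E\sup_{t\le T/2}\|X_t\|^2\le C(\mathcal E+\log T).$$
This handles $h_i=1$. For $h_i<1$, integrate the equation over $[t_{i-1},t_i]$ and apply Cauchy–Schwarz to the drift. The normalized Brownian increment is standard Gaussian, because $t_i$ is chosen at time $t_{i-1}$.

Between observations the dynamics are linear with predetermined coefficients, so $Y_i$ is conditionally Gaussian. The noise from the last $h_i$ units of time gives the covariance bound. ∎

### B.2 Proof of Theorem 2(a)

Let $b$ be the larger of $\log T$ and the worst regret of the policy. We may assume $b\le T$.

**The bound $\sqrt T$.** Fix an interior point $\theta$ and a matrix $\Delta\in\mathbb R^{d\times p}$ with $\|\Delta\|=1$. Following [3], let $\theta_\epsilon=(A-\epsilon\Delta K_*,B+\epsilon\Delta)$. Differentiating (1) at $\epsilon=0$ gives $\dot P_*=0$ and $\dot K_*=-R^{-1}\Delta^\top P_*\ne0$.

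The two drifts differ by $\epsilon\Delta(U-K_*X)$. By Girsanov's theorem, the relative entropy of the path laws on $[0,T/2]$ is at most $\epsilon^2\mathcal E(\theta)/2$. With $\epsilon=c/\sqrt b$, Le Cam's two-point inequality shows that every estimator of $K_*$ has mean squared error at least $c/b$ at one of the two systems. Lemma 6 gives $Cb/T\ge c/b$, so $b\ge c\sqrt T$.

**Coordinates.** For invertible symmetric $P$ and skew-symmetric $\Omega$, set
$$A=P^{-1}\big(\Omega+\tfrac12(K^\top RK-Q)\big),\qquad B=-P^{-1}K^\top R .\tag{5}$$
These equations say exactly that $P$ solves (1), that $K=-R^{-1}B^\top P$, and that $\Omega$ is the skew part of $PA$. Thus $(K,P,\Omega)$ with $P\succ0$ are smooth coordinates near any controllable pair, and $K=K_*$.

**Counting information.** Fix a cube $\mathcal Q\subset\Theta$ in these coordinates, of side at most $1$. Fix a seed for which the average of $\mathcal E$ over $\mathcal Q$ is at most $Cb$. Draw $\theta$ uniformly from any subcube of side $r$. The average of $\mathcal E$ is then at most $Cb_r$, where $b_r=b\,r^{-d(d+p)}$.

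Write $\mathsf h$ for differential entropy. We have $\mathsf h(K_*)=pd\log r$. Lemma 6(i) and the Gaussian maximum entropy bound give
$$I(K_*;Y)\ge\frac{pd}2\log\frac{r^2T}{b_r}-C.\tag{6}$$

By Lemma 6(ii), each of the $nd$ scalar coordinates of $Y$ has second moment at most $Cb_r$. Given $\theta$ and the earlier coordinates, it is Gaussian with variance at least $c$. Each therefore contributes at most $\frac12\log b_r+C$ to the chain rule for $I(\theta;Y)$. So
$$I(K_*;Y)\le I(\theta;Y)\le\frac{nd}2\log b_r+C.\tag{7}$$
If $n\ge1$ and $y$ is the first coordinate of $Y_1$, the same reasoning gives
$$I(K_*;Y)\le I(K_*;y)+\frac{nd-1}2\log b_r+C.\tag{8}$$

On the full cube, (6) and (7) give $(T/b)^p\le Cb^n$. This proves part (a). Applying the maximum entropy bound to $\theta$ and using (7) shows that any estimator of $\theta$ has mean squared error at least $cb^{-n/(d+p)}$. Seeds with the stated property have probability at least $1/2$, so this also proves the remark in Section 4.3. ∎

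### B.3 Two Solutions of the Riccati Equation

For a controllable pair, write $P_+=P_*$. The unique negative definite solution of (1) is $P_-=-P_*(-A,B)$. Let $K_\pm=-R^{-1}B^\top P_\pm$.

Formula (5) also gives coordinates with $P\prec0$, and then $K=K_-$. Differentiating (5) at fixed $K$ shows that $\ker DK_\pm(\theta)$ has dimension $d^2$ and consists of the vectors $\mathcal V(\theta,P_\pm)$, where
$$\mathcal V(\theta,P)=\big(P^{-1}(\Omega'-P'A),\,-P^{-1}P'B\big)\tag{9}$$
with $P'$ symmetric and $\Omega'$ skew-symmetric.

**Lemma 7.** *If $p<d$, there is a controllable $\theta_0$ with the following properties.*

*(i) At $\theta_0$, $\;\ker DK_++\ker DK_-$ is the whole parameter space.*

*(ii) There is a loop in $\{\operatorname{Re}s\le0\}$, based at $0$, along which $P_+(\theta+sI)$ continues holomorphically through invertible matrices and returns as $P_-(\theta+sI)$. The continuation is jointly holomorphic in $s$ and in $\theta$ near $\theta_0$.*

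*Proof.* By counting dimensions, (i) holds exactly when $(K_+,K_-)$ has rank $2pd$.

**A starting point.** Choose $B$ with all $p\times p$ minors nonzero and with the numbers $\lambda_i=Q_{ii}/S_{ii}$ distinct. Then $B$ is injective. Since $p<d$, no $e_i$ lies in its range. Define $A$ by
$$a_{ij}+a_{ji}=S_{ij}-Q_{ij},\qquad\lambda_ia_{ij}+\lambda_ja_{ji}=Q_{ij}-\lambda_i\lambda_jS_{ij}.$$
These equations are solvable for $i\ne j$, and they agree for $i=j$. They say that $I$ and $-\operatorname{diag}(\lambda_i)$ both solve (1). By Lyapunov's theorem, the two closed loops have spectra in opposite open half-planes. An uncontrollable eigenvalue would belong to both, so the pair is controllable.

Near this pair there are smooth $x_i$ and distinct $\lambda_i>0$ with
$$(P_-+\lambda_iP_+)x_i=0,\qquad x_i^\top P_+x_j=\delta_{ij},\qquad x_i\notin\operatorname{range}B .$$
Each $(x_i,\lambda_i)$ satisfies
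$$(K_-+\lambda K_+)x=0,\qquad\lambda\|K_+x\|_R^2=x^\top Qx .\tag{10}$$
For the second identity, add $\lambda_i$ times the Riccati equation for $P_+$ to the one for $P_-$, and evaluate the quadratic form at $x_i$.

The matrix $K_-+\lambda_iK_+=-R^{-1}B^\top(P_-+\lambda_iP_+)$ has rank $p$. Indeed, $B$ is injective and the kernel of $P_-+\lambda_iP_+$ is spanned by $x_i\notin\operatorname{range}B$.

**The rank.** Pass to a nearby point $\theta_1$ around which $(K_+,K_-)$ has constant rank. Let $\mathcal M$ be its local level set through $\theta_1$.

On $\mathcal M$, the pairs $(x_i,\lambda_i)$ determine $\theta$ smoothly. They determine $P_\pm$, and hence $B$. In the basis $(x_i)$, the two Riccati equations then prescribe $a_{ij}+a_{ji}$ and $\lambda_ia_{ij}+\lambda_ja_{ji}$, which determine $A$. Thus $\theta\mapsto(x_i,\lambda_i)_{i\le d}$ is an immersion of $\mathcal M$.

Near $(x_i,\lambda_i)$, the first equation in (10) defines a manifold of dimension $d-p+1$. The second cannot hold on an open subset of it. To see this, take a point $(x,\lambda_0)$ of such a subset, with $x\ne0$. Let $x(\lambda)$ be the orthogonal projection of $x$ onto $\ker(K_-+\lambda K_+)$. It is rational in $\lambda$, so the second equation would hold for all but finitely many real $\lambda$. For $\lambda<0$ this forces $x(\lambda)=0$, which contradicts $x(\lambda_0)=x$.

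Each map $\theta\mapsto(x_i,\lambda_i)$ therefore has rank at most $d-p$ on $\mathcal M$. Hence $\dim\mathcal M\le d(d-p)$, and $(K_+,K_-)$ has rank $2pd$ at $\theta_1$.

**The loop.** Substitute $P=Z/s$ into (1) for $\theta+sI$:
$$2Z+s^{-1}(A^\top Z+ZA)-s^{-2}ZSZ+Q=0 .$$
The implicit function theorem gives a holomorphic symmetric solution $P=-Q/(2s)+\mathcal O(|s|^{-2})$ for complex $|s|>s_1$ and $\theta$ near $\theta_1$. For large $s_1$ it is invertible. For real data it is positive definite when $s<-s_1$ and negative definite when $s>s_1$. It equals $P_+$ in the first case and $P_-$ in the second.

All real shifts of $\theta_1$ are controllable. By analyticity, the rank is $2pd$ at all but a discrete set of them. Choose such a shift $s_0>s_1$, and put $\theta_0=\theta_1+s_0I$.

Follow $P_+$ along the real shifts from $s_0$ to $-s_0$, where it is real analytic and invertible. Then follow the solution above along a semicircle of radius $s_0$ back to $s_0$. Translating this loop by $-s_0$ proves (ii). ∎

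### B.4 Proof of Theorem 2(b)

Take $\theta_0$ from Lemma 7. If the assertion fails, there are $p$-observation policies with regret at most $b=T^{1/2+o(1)}$ along a sequence $T\to\infty$. Center $\mathcal Q$ at $\theta_0$, and fix seeds as in B.2.

On any subcube of side $T^{-o(1)}$, (6) and (8) give $I(K_*;y)\ge(\frac14-o(1))\log T$. Also $\mathsf h(y)\le(\frac14+o(1))\log T$ and $\mathsf h(y\mid K_*)\ge\mathsf h(y\mid\theta)\ge-C$. Therefore, on every such subcube,
$$\mathsf h(y)\ge\big(\tfrac14-o(1)\big)\log T,\qquad\mathsf h(y\mid K_*)\le o(\log T).\tag{11}$$

The time $t_1$, and the functions $K_t,v_t$ before it, are deterministic. Let $\Phi_\theta$ be the transition matrix of $A+BK_t$, and put $\psi_\tau(\theta)=e_1^\top\Phi_\theta(t_1,t_1-\tau)/\sqrt{h_1}$. Given $\theta$, the variable $y$ is Gaussian with mean and variance
$$f(\theta)=\int_0^{t_1}\psi_\tau(\theta)Bv_{t_1-\tau}\,d\tau,\qquad\sigma^2(\theta)=\int_0^{t_1}\|\psi_\tau(\theta)\|^2d\tau\ge c .$$
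The function $f$ is entire, and
$$\psi_\tau(\theta+sI)=e^{s\tau}\psi_\tau(\theta).\tag{12}$$

We also have $\|v\|_{L^2[0,t_1]}\le C\sqrt b$. To see this, pick $\theta$ with $\mathcal E(\theta)\le Cb$, and set $\bar x=\mathbb EX$ and $\bar u=\mathbb E(U-K_*X)$. Then $\bar x'=F_*\bar x+B\bar u$, so $\|\bar x\|_{L^2}\le C\|\bar u\|_{L^2}\le C\sqrt b$. Finally, $v=\bar u-(K_t-K_*)\bar x$.

**Step 1: Smoothness in $\theta$.** We use the Gagliardo–Nirenberg inequality in the following form. On a fixed ball, for every $l$ and $\gamma\in(0,1)$ there is $l'$ such that
$$\|g\|_{C^l}\le C\|g\|_{L^2}^{1-\gamma}\|g\|_{C^{l'}}^\gamma.\tag{13}$$
We claim that, for fixed concentric balls $\mathcal U\Subset\mathcal U'$ in parameter space,
$$\int_0^{t_1}\|\psi_\tau\|_{C^l(\mathcal U)}^2\,d\tau\le C_l\Big(1+\int_{\mathcal U'}\sigma^2\Big).\tag{14}$$

For $t_1\le1$, this follows from the gain bound. For $t_1>1$, Grönwall's inequality and Cauchy's estimates give $\|\psi_\tau\|_{C^{l'}(\mathcal U)}\le C_{l'}e^{C\tau}$, with the exponent independent of $l'$. Choose $\rho>0$ with $\mathcal U+\rho I\subset\mathcal U'$. By (12), $\|\psi_\tau\|_{L^2(\mathcal U)}\le e^{-\rho\tau}\|\psi_\tau\|_{L^2(\mathcal U')}$. For small $\gamma$, (13) gives
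$$\|\psi_\tau\|_{C^l(\mathcal U)}\le C_le^{-\rho\tau/2}\big(1+\|\psi_\tau\|_{L^2(\mathcal U')}\big).$$
Squaring and integrating proves (14).

Fix balls $\mathcal U_2\Subset\mathcal U_1\Subset\mathcal U_0\subset\mathcal Q$ centered at $\theta_0$. Lemma 6 gives $\int_{\mathcal U_0}\sigma^2\le Cb$. By (14), both $f$ and $\sigma^2$ have $C^l(\mathcal U_1)$ norm at most $C_lT$ for every $l$.

Suppose a function $g$ obeys these bounds and $\sup_{\mathcal U_1}|g|\ge c$. Then (13) gives $\sup\|\nabla g\|\le T^{o(1)}\sup|g|$ on $\mathcal U_1$. Consequently,
$$|g|\ge\tfrac12\sup_{\mathcal U_1}|g|\quad\text{on some subcube of side }T^{-o(1)}\text{ inside }\mathcal U_1.\tag{15}$$

**Step 2: The mean is nearly a function of $K_+$.** Apply (15) to $\sigma^2$. On the resulting subcube,
$$\mathsf h(y\mid K_*)\ge\mathsf h(y\mid\theta)\ge\log\sup_{\mathcal U_1}\sigma-C.$$
By (11), $\sigma\le T^{o(1)}$ on $\mathcal U_1$.

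Next let $\partial$ be differentiation in one coordinate of $(P,\Omega)$, and put $\Lambda=\sup_{\mathcal U_1}|\partial f|$. If $\Lambda\ge1$, apply (15) to $\partial f$, obtaining a subcube of side $r=T^{-o(1)}$. Condition on all the other coordinates, which include $K_*$. In the remaining coordinate, $f$ is monotone with slope at least $\Lambda/2$ in absolute value. Since $c\le\sigma\le T^{o(1)}$, the conditional density of $y$ is at most $T^{o(1)}/(r\Lambda)$. Thus $\mathsf h(y\mid K_*)\ge\log\Lambda-o(\log T)$, and (11) gives $\Lambda\le T^{o(1)}$.

It follows that, for each fixed $P',\Omega'$ in (9),
$$\big|Df(\theta)[\mathcal V(\theta,P_+(\theta))]\big|\le T^{o(1)}\qquad(\theta\in\mathcal U_1).\tag{16}$$

**Step 3: Continuation around the loop.** Use (14) again, now with $\mathcal U_2\Subset\mathcal U_1$. It gives $\int\|\psi_\tau\|_{C^1(\mathcal U_2)}^2d\tau\le T^{o(1)}$. By (12) and Cauchy–Schwarz,
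$$\|Df(\theta+sI)\|\le T^{1/4+o(1)}\qquad(\theta\in\mathcal U_2,\ \operatorname{Re}s\le0).\tag{17}$$
For $\theta$ in a smaller ball, this bound extends to $\operatorname{Re}s\le\rho'$ for a fixed $\rho'>0$, because $\theta+\rho'I\in\mathcal U_2$.

Let $P(\theta,s)$ be the continuation in Lemma 7. For real $\theta$ near $\theta_0$, consider
$$g_\theta(s)=Df(\theta+sI)\big[\mathcal V(\theta+sI,P(\theta,s))\big].$$
It continues holomorphically along a fixed finite chain of discs covering the loop. By (17), it is at most $T^{1/4+o(1)}$ on these discs. By (16), its initial branch is at most $T^{o(1)}$ on a fixed real interval around $0$.

Apply the two-constants theorem in the first disc, and then Hadamard's three-circles theorem along the chain. They bound the final value by a weighted geometric mean of these two bounds, with positive weights independent of $T$ and $\theta$. Hence, for some $\alpha\in(0,\frac14)$,
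$$\big|Df(\theta)[\mathcal V(\theta,P_-(\theta))]\big|\le T^{1/4-\alpha}\tag{18}$$
on a fixed neighborhood of $\theta_0$.

**Step 4: Contradiction.** By Lemma 7(i), the directions in (16) and (18) span the parameter space, uniformly near $\theta_0$. So $\|Df\|\le CT^{1/4-\alpha}$ on a fixed subcube around $\theta_0$. Under the uniform prior on that subcube, $\operatorname{Var}(y)\le CT^{1/2-2\alpha}$. Therefore
$$\mathsf h(y)\le\big(\tfrac14-\alpha\big)\log T+C,$$
which contradicts (11). ∎
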